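# Assessing Structural Dimension with Linear Smoothers of Growing Rank and Heteroskedastic Errors

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bura (2003) tested whether an inverse regression curve has dimension $k$ by smoothing the $p$ predictors against the response at a fixed number $q$ of points. Her $\chi^2_{(p-k)(q-k)}$ limit needs a conditional covariance that is constant, or asymptotically so. We construct a modified statistic with the same reference law when the conditional covariance is an unknown, possibly discontinuous, function of the response. Here $p$ is fixed, while $q$ may stay fixed or grow, at any rate $o(n)$ if the leverages are balanced. The errors need only uniformly integrable second moments and covariances bounded below, and the curve needs a bounded leverage-weighted second moment. The chi-square law is asymptotically exact when the $k$ directions are strong. Under the linearity condition it is an asymptotic upper bound at the true structural dimension, however weak they are. For Hölder curves of smoothness above $1/4$ and balanced piecewise polynomial smoothers, the test attains the minimax separation rate. With an additional logarithmic moment, a scan over $q$ adapts to a range of smoothness levels at the price of a power of $\log\log n$.

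**Key words and phrases:** Chi-square approximation, dimension reduction, heteroskedasticity, inverse regression, minimax testing.

## 1. Introduction

A regression of a response $Y$ on $X\in\mathbb R^p$ is much easier to plot and to model when a few linear combinations of the predictors carry all the information. Formally, one looks for a $p\times k$ matrix $\eta$ of rank $k$ such that

$$F(Y\mid X)=F(Y\mid \eta^TX). \tag{1}$$

The smallest column space with this property, when it exists, is the *central subspace*, and its dimension $d$ is the *structural dimension* (Cook (1998)). Li (1991) showed that $d$ can be studied through the inverse regression curve $\mathrm E(X\mid Y)$, which he estimated by slicing.

Bura (2003) replaced slicing by a general linear smoother evaluated at $q$ points. Her main theorem gives a $\chi^2_{(p-k)(q-k)}$ limit for the sum $\Lambda_k$ of the trailing squared singular values of the standardized fit. It has three limitations.

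- The number $q$ is fixed, so features of the curve that the $q$ fitted values miss cannot be detected. The choice of $q$ was left open.
- The heteroskedastic version rests on her Lemma 2, which assumes that $\mathrm{Cov}(X\mid Y=Y_n)$ converges along the sample. For independent, identically distributed responses this forces the conditional covariance to be almost surely constant.
- The $k$ nonzero singular values are treated as fixed, so weak directions are not covered.

This article removes the three limitations by modifying the statistic. The assumptions on the errors are hers, and the assumption on the smoother reduces to hers when $q$ is fixed. One moment condition on the curve is added.

Section 2 reviews earlier work, and Section 3 gives the model and conditions. Section 4 defines the test and states its null behavior and its power. Section 5 applies the results to piecewise polynomial smoothers and treats the choice of $q$. Section 6 is a discussion, and the longer proofs are in the Appendix.

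## 2. Background: Tests of Dimension and of Rank

The *linearity condition* states that $\mathrm E(X\mid\eta^TX)$ is affine in $\eta^TX$. Together with (1), it confines the centered inverse regression curve to a $k$-dimensional space (Li (1991)). Tests of dimension are therefore tests of rank.

For a fixed number of slices or basis functions the theory is well developed. Bura and Cook (2001) obtained weighted chi-square limits without a constant covariance. Cook and Ni (2005) obtained a chi-square limit by minimum discrepancy, as Cragg and Donald (1997) had done for general matrices, and Bura and Yang (2011) gave a unified treatment. Chen and Fang (2019) used the bootstrap to allow the true rank to lie below the hypothesized one.

Donald (1997) gave series and kernel tests for the rank of a nonparametric regression, normalized by a single error covariance matrix. The closest results with heteroskedasticity and growing $q$ concern instrumental variables, where the null space is one-dimensional. Chao, Hausman, Newey, Swanson and Woutersen (2014) and Mikusheva and Sun (2022) delete the diagonal terms of a quadratic form. They allow $q$ proportional to $n$, but assume fourth moments and do not weight by the heteroskedastic covariance. With that weighting, Newey and Windmeijer (2009) need $q$ to grow much more slowly than $n$. Boot and Ligtenberg (2023) reach proportional growth for symmetrically distributed moment conditions at a hypothesized parameter value.

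For fixed $q$, Guggenberger, Kleibergen, Mavroeidis and Chen (2012) proved a chi-square bound under weak identification and homoskedasticity. Guggenberger, Kleibergen and Mavroeidis (2024) extended it to covariances that are nearly Kronecker products. A preprint of Inoue, Jordà and Kuersteiner (2025), which is not used here, addresses heteroskedasticity with a fixed number of moment conditions.

Our statistic combines three known devices: minimum discrepancy, deletion of the diagonal, and estimation of a nuisance quantity from a vanishing fraction of the sample, as in Bickel (1982). What appears to be new is one chi-square approximation for every rank $k$ and for fixed or growing $q$, under second moments and without symmetry or smoothness of the covariance. The accompanying level and power results need no gap in the singular values.

## 3. Inverse Regression with Smoothers of Growing Rank

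As in Bura (2003), all probabilities are conditional on $Y_1,\dots,Y_n$. Write

$$X_i=\mu+m_i+\epsilon_i,\qquad \sum_{i=1}^n m_i=0,$$

where $\mu+m_i=\mathrm E(X_i\mid Y_i)$. The errors $\epsilon_i$ are independent and centered, with covariances $\Sigma_i$. Let $M$ be the $n\times p$ matrix with rows $m_i^T$. The dimension $p$ is fixed, but the distribution and the smoother may change with $n$.

A linear smoother applied to the centered predictors is a matrix $W$ that depends only on the responses and whose rows sum to zero. After deleting redundant rows it is $q\times n$ of rank $q$. We replace it by $(WW^T)^{-1/2}W$, so that its columns $w_i$ satisfy

$$\sum_i w_i=0,\qquad \sum_i w_iw_i^T=I_q .$$

The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm, and $\|\cdot\|_{op}$ the operator norm. The *leverages* $\ell_i=\|w_i\|^2$ are at most one and sum to $q$. Put $\kappa=q^{-1}\sum_i\ell_i^2$. Then

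$$q/n\le\kappa\le\max_i\ell_i\le(\kappa q)^{1/2}. \tag{2}$$

Below, $c$ and $C$ are positive constants free of $n$. The value of $C$ may change between occurrences, including when it is an exponent. The conditions are as follows.

**(C1)** $\Sigma_i\ge cI_p$, and $\mathrm E\|\epsilon_i\|^2 1(\|\epsilon_i\|>t)\le\omega(t)$ for $t\ge0$, where $\omega$ is a fixed bounded function that vanishes at infinity.

**(C2)** $\kappa\to0$.

**(C3)** $\sum_i\ell_i\|m_i\|^2\le Cq$.

Condition (C1) consists of Conditions (II) and (III) of Bura (2003). It places no continuity requirement on $\mathrm{Cov}(X\mid Y)$. For fixed $q$, (C2) says that $\max_i\ell_i\to0$, which is her condition (8).

Call the smoother *balanced* if $\max_i\ell_i\le Cq/n$. For balanced smoothers, (C2) is equivalent to $q=o(n)$. For them, (C3) also holds almost surely, for large $n$, when sampling from any fixed distribution with $\mathrm E\|X\|^2<\infty$.

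## 4. A Chi-Square Test for Dimension

Fix $0\le k<\min(p,q)$ and put $s=p-k$. Choose $L=L_n\ge2$ such that

$$L\to\infty,\qquad L^a\kappa\to0\quad\text{for every }a>0. \tag{3}$$

Under (C2) one may take $L=2+\log(1/\kappa)$.

Draw independent Bernoulli$(1/L)$ variables $b_i$, independently of the data. The observations with $b_i=1$ form the *pilot sample*, and $\mathcal I=\{i:b_i=0\}$ indexes the rest. With $\psi(x)=xx^T\min(1,L^2/\|x\|^2)$, define

$$\hat\Gamma=(L-1)\sum_i b_i\,\psi(X_i-\bar X)\otimes w_iw_i^T+L^{-1/2}I_{pq}.$$

By construction,

$$L^{-1/2}I\le\hat\Gamma\le L^3I. \tag{4}$$

For a $p\times s$ matrix $V$ of rank $s$, write $\mathbf V=V\otimes I_q$ and $K_V=\mathbf V(\mathbf V^T\hat\Gamma\mathbf V)^{-1}\mathbf V^T$. This matrix depends only on the column space of $V$, and $0\le K_V\le\hat\Gamma^{-1}$. With $z_i=(X_i-\bar X)\otimes w_i$, the test statistic is

$$\Lambda_k^*=\min_V T(V),\qquad T(V)=sq+\sum_{i\ne j\in\mathcal I}z_i^TK_Vz_j. \tag{5}$$

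The test rejects dimension $k$ when $\Lambda_k^*$ exceeds the upper $\alpha$ quantile of $\chi^2_{(p-k)(q-k)}$.

To recover Bura's $\Lambda_k$, replace $\hat\Gamma$ by $\hat\Sigma_{x|y}\otimes I_q$, sum over all pairs of observations including $i=j$, and drop $sq$. The diagonal terms are removed in (5) because second moments do not control their fluctuations on the scale $\sqrt q$.

Let $\mathcal P$ be the $\sigma$-field generated by the $b_i$ and the pilot observations. One inequality is used repeatedly. Suppose the pairs $(x_i,y_i)$ are independent and centered, with $\sum\mathrm{Cov}(x_i)\le aI$ and $\sum\mathrm{Cov}(y_i)\le a'I$. Then, for a nonrandom matrix $K$,

$$\mathrm E\Big(\sum_{i\ne j}x_i^TKy_j\Big)^2\le2\sum_{i,j}\mathrm{tr}\{K^T\mathrm{Cov}(x_i)K\,\mathrm{Cov}(y_j)\}\le2aa'\|K\|^2, \tag{6}$$

because the $(i,j)$ term is uncorrelated with every other term except the $(j,i)$ term.

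### 4.1. Centering and the covariance estimate

Conditions (C1)–(C3) and (3) are assumed in this subsection. Put

$$G=q+\sum_i\ell_i\|X_i-\mu\|^2+\Big\|\sum_i b_iw_i\Big\|^2.$$

Since $\sum_i w_i=0$, we have $\mathrm EG\le Cq$.

**Lemma 1.** *Let $T^\circ$ be $T$ with $\bar X$ replaced by $\mu$ throughout, and let $\Lambda^\circ_k$ be its minimum. There is a constant $C$ such that, whenever $\delta=CL^3\|\bar X-\mu\|\le1/2$,*

$$|T(V)-T^\circ(V)|\le\delta(|T^\circ(V)|+G)\ \text{ for all }V,\qquad |\Lambda^*_k-\Lambda^\circ_k|\le\delta(|\Lambda_k^\circ|+G).$$

*Moreover, $L^a\delta\sqrt q=o_P(1)$ for every $a$.*

**Proof.** Put $h=\|\bar X-\mu\|$ and $\theta=2L^{5/2}h$. Projection onto a ball is a contraction, so $\|\psi(x)-\psi(y)\|_{op}\le2L\|x-y\|$. Hence $\|\hat\Gamma-\hat\Gamma^\circ\|_{op}\le2L^2h$, and (4) gives $-2\theta K_V^\circ\le K_V-K_V^\circ\le2\theta K_V^\circ$.

Write $T=sq+R_1-R_2$, where $R_1$ is the quadratic form of $K_V$ at $\sum_{\mathcal I}z_i$ and $R_2=\sum_{\mathcal I}z_i^TK_Vz_i$. The change of center moves both $\sum_{\mathcal I}z_i$ and the stacked vector $(z_i)$ by at most $h\sqrt G$. For $K\ge0$ and $h>0$,

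$$|(x+y)^TK(x+y)-x^TKx|\le h\,x^TKx+(1+h^{-1})y^TKy.$$

It follows that $|T-T^\circ|\le C\theta(R_1^\circ+R_2^\circ+G)$. The first claim follows from $R_2^\circ\le L^{1/2}G$ and $R_1^\circ\le|T^\circ|+R_2^\circ$.

The second claim follows because the maps $x\mapsto x\pm\delta(|x|+G)$ are increasing. The last follows from $h=O_P(n^{-1/2})$, (2) and (3). ∎

In the rest of this subsection, $\bar X$ is replaced by $\mu$ and the circle is omitted. Put $Z_i=m_i+\epsilon_i$ and $\bar\Gamma=\mathrm E\hat\Gamma$. Independence gives

$$\mathrm E\|\hat\Gamma-\bar\Gamma\|^2\le L^5\kappa q. \tag{7}$$

Call $i$ *regular* if $\|m_i\|\le L/2$. For regular $i$, the event $\|Z_i\|>L$ implies $\|\epsilon_i\|>L/2$ and $\|Z_i\|\le2\|\epsilon_i\|$. Together with (C3), this gives

$$\|\mathrm E\psi(Z_i)-\Sigma_i-m_im_i^T\|_{op}\le4\omega(L/2)\ \text{ for regular }i,\qquad\sum_{i\text{ irregular}}\ell_i\le Cq/L^2. \tag{8}$$

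When $\mathrm{rank}(M)\le k$, let $V_0$ be a $p\times s$ matrix with orthonormal columns and $MV_0=0$. Define

$$U_i=V_0^T\epsilon_i,\qquad u_i=U_i\otimes w_i,\qquad\Omega=\sum_{i=1}^n\mathrm{Cov}(u_i),\qquad H=(\mathbf V_0^T\hat\Gamma\mathbf V_0)^{-1}.$$

By (C1), $cI\le\Omega\le CI$. We do not need $H$ to be consistent in operator norm. The following weaker property suffices.

**Lemma 2.** *If $MV_0=0$, then $\|H-\Omega^{-1}\|=o_P(\sqrt q)$.*

**Proof.** Write $H^{-1}=\Omega+E_1+E_2$. Here $E_1$ collects the ridge and the bias from the regular indices, so $\|E_1\|_{op}\to0$ by (8). The matrix $E_2$ collects the random part and the bias from the irregular indices.

Since $0\le V_0^T\mathrm E\psi(Z_i)V_0\le V_0^T\Sigma_iV_0$, the irregular bias is negative semidefinite. It has bounded operator norm and trace $O(q/L^2)$. With (7), this gives $\mathrm E\|E_2\|^2=O(q/L^2)$. Finally, $H-(\Omega+E_1)^{-1}=-HE_2(\Omega+E_1)^{-1}$, so

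$$\|H-\Omega^{-1}\|\le C\sqrt q\,\|E_1\|_{op}+CL^{1/2}\|E_2\|=o_P(\sqrt q). \tag{9}$$

∎

**Lemma 3.** *If $MV_0=0$, then $T(V_0)=sq+O_P(\sqrt q)$. If also $q\to\infty$, then $(T(V_0)-sq)/\sqrt{2sq}$ converges in law to $N(0,1)$.*

**Proof.** We have $T(V_0)-sq=\sum_{i\ne j\in\mathcal I}u_i^THu_j$. By Lemma 2 and (6), applied given $\mathcal P$, replacing $H$ by $\Omega^{-1}$ changes this by $o_P(\sqrt q)$. Since $\sum\mathrm{Cov}(b_iu_i)\le(C/L)I$, restoring the pilot terms changes it by $O_P(\sqrt{q/L})$. It remains to study

$$Q=\sum_{i\ne j}u_i^T\Omega^{-1}u_j,$$

which is $O_P(\sqrt q)$ by (6).

If the $U_i$ are Gaussian, $Q+\sum_i u_i^T\Omega^{-1}u_i$ is exactly $\chi^2_{sq}$. The added sum has mean $sq$ and variance at most $C\kappa q=o(q)$. This proves the Gaussian case.

In general we use Lindeberg's replacement method, as is standard for multilinear forms (Rotar (1979)). Replace the $U_i$, one at a time, by independent Gaussian vectors with the same means and covariances. At step $i$, $Q/\sqrt q$ is a term free of $U_i$ plus

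$$\xi_i=2(\ell_i/q)^{1/2}U_i^T\zeta_i,\qquad\zeta_i=\sum_{j\ne i}a_{ij}U_j,\qquad a_{ij}=\ell_i^{-1/2}(I_s\otimes w_i)^T\Omega^{-1}(I_s\otimes w_j).$$

Here each $U_j$ is either original or Gaussian, indices with $\ell_i=0$ are ignored, and $\sum_j\|a_{ij}\|^2\le s\|\Omega^{-1}\|_{op}^2$.

Truncating and recentering the $U_j$ at level $t$ splits $\zeta_i$ into two parts. The first has fourth moment at most $Ct^4$. The second has a second moment that tends to zero uniformly as $t\to\infty$. So the $\|\zeta_i\|^2$ are uniformly integrable. By independence, so are the squares of $v_i=\|U_i\|\|\zeta_i\|$.

Let $f$ have three bounded derivatives. At each step the first two conditional moments of $\xi_i$ are unchanged, and the Taylor remainder is at most $C\min(\xi_i^2,|\xi_i|^3)$. By (2), $\ell_i/q\le\kappa^{1/2}$. The total change in $\mathrm Ef(Q/\sqrt q)$ is therefore at most

$$C\sum_i(\ell_i/q)\,\mathrm E\{v_i^2\min(1,\kappa^{1/4}v_i)\},$$

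summed over both versions of $U_i$. This tends to zero because $\sum_i\ell_i=q$. ∎

### 4.2. The directions are strong

Let $\sigma_k(\cdot)$ denote the $k$th largest singular value.

**Theorem 1.** *Assume* (C1)–(C3), (3), *and $\mathrm{rank}(M)=k$. If $k\ge1$, assume also that*

$$\sigma_k^2(WM)\ge q\kappa^{-\gamma}\quad\text{for some fixed }\gamma>0. \tag{10}$$

*Then, whether or not $q$ is bounded,*

$$\sup_x\big|P(\Lambda_k^*\le x)-P(\chi^2_{(p-k)(q-k)}\le x)\big|\to0 .$$

By (2), condition (10) holds for large $n$ whenever $\sigma_k^2(WM)\ge cn$. It also holds in Bura's setting, where $q$ is fixed and $\sigma_k^2(WM)$ grows like a power of $n$.

Condition (C2) is needed even for an idealized form of (5). Take $p=1$, $k=0$, standard normal errors, known mean and variance, and no pilot. The statistic is then $q+\sum_{i\ne j}w_i^Tw_j\epsilon_i\epsilon_j$, with variance $2q(1-\kappa)$. Standardized Gaussian quadratic forms have bounded fourth moments, so a $\chi^2_q$ approximation forces $\kappa\to0$.

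### 4.3. The directions may be weak

The linearity condition restricts the conditional covariance as well as the conditional mean.

**Lemma 4.** *Suppose that $\mathrm{Cov}(X)$ is finite and nonsingular, and that* (1) *and the linearity condition hold for $\eta$. Let the columns of $V_0$ be an orthonormal basis of the orthogonal complement of the column space of $\mathrm{Cov}(X)\eta$. Then, almost surely, $MV_0=0$ and $\eta^T\Sigma_iV_0=0$ for all $i$.*

**Proof.** The vector $\mathrm E(V_0^TX\mid\eta^TX)$ is affine in $\eta^TX$ and uncorrelated with it, so it is constant. By (1), $\mathrm E(V_0^TX\mid Y,\eta^TX)$ equals the same constant. Both claims follow by conditioning on $Y$. ∎

This block structure makes (10) unnecessary for control of the level.

**Theorem 2.** *Assume* (C1)–(C3), (3), *and the hypotheses of Lemma 4 with $\eta$ of rank $k$. Then, with no condition on the singular values of $WM$,*

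$$\limsup_{n\to\infty}\ \sup_x\big\{P(\Lambda_k^*>x)-P(\chi^2_{(p-k)(q-k)}>x)\big\}\le0 .$$

Both theorems hold along every sequence of models that satisfies their conditions. They are therefore uniform over models with the same constants and the same $\omega$.

Let $\hat d$ be the first $k$ that is not rejected, or $\min(p,q)$ if every $k$ is rejected. If the hypotheses of Theorem 2 hold with $k=d$, then $\limsup P(\hat d>d)\le\alpha$. Thus $\hat d$ is an asymptotic lower confidence bound for $d$, even when some directions of the central subspace are invisible in the inverse mean.

### 4.4. Power

Let $\Delta_k$ be the sum of the $p-k$ smallest eigenvalues of

$$M^TW^TWM-\kappa^{-1/2}\sum_i\ell_im_im_i^T .$$

The first term is the smoothed signal. The second allows for the deleted diagonal and the pilot sample.

**Theorem 3.** *Assume* (C1), (C2), (3), *$\max_i\|m_i\|\le C$, and $\Delta_k/\sqrt q\to\infty$. Then $P(\Lambda_k^*>sq+x_n)\to1$ for every sequence $x_n=o(\Delta_k)$. In particular, the power of the test tends to one at every fixed level.*

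## 5. Application: Piecewise Polynomial Smoothers

Let $\rho_k$ be the sum of the $p-k$ smallest eigenvalues of $M^TM/n$. This is the mean squared distance of the centered curve from the nearest $k$-dimensional subspace. For a balanced smoother with $q=o(n)$, (2) gives $\kappa^{-1/2}\max_i\ell_i\to0$. Hence, for large $n$,

$$\Delta_k\ge n\rho_k/2-\|(I-W^TW)M\|^2. \tag{11}$$

Suppose that the $Y_i$ lie in $[0,1]$, and that the coordinates of $\mathrm E(X\mid Y=\cdot)$ lie in a fixed bounded Hölder ball of order $r$. Fit a polynomial of fixed degree $r_0\ge r$ by least squares on each of $J$ equal subintervals. We assume that the resulting smoothers are balanced with $q\asymp J$, as they are for $Y_i=i/n$ and $J=o(n)$. Taylor's theorem bounds the last term of (11) by $Cnq^{-2r}$.

**Corollary 1.** *Let $r>1/4$.*

(a) *In the setting above, assume* (C1) *and* (3), *and take $q\asymp n^{2/(4r+1)}$. If $n^{4r/(4r+1)}\rho_k\to\infty$, then the power of the test tends to one.*

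(b) *Let $Y_i=i/n$, $\epsilon_i\sim N(0,I_p)$, and $a_n=o(n^{-4r/(4r+1)})$. Consider any test with asymptotic level $\alpha$ uniformly over the null models of Theorem 2. Its smallest power over curves in the Hölder ball with $\rho_k\ge a_n$ is at most $\alpha+o(1)$.*

**Proof.** Part (a) follows from (11) and Theorem 3, because $nq^{-2r}\asymp\sqrt q$.

Part (b) is the argument of Ingster (1993). Fix a smooth, odd, nonzero function $g$ supported in $(-1/2,1/2)$. To a block of $h$ consecutive design points with midpoint $y_0$, attach the bump $\theta(h/n)^rg\{n(y-y_0)/h\}$. It sums to zero over the design. For small $\theta$, signed sums of bumps on disjoint blocks of equal length lie in the Hölder ball.

Give each of the first $k$ coordinates one bump with fixed $\theta$ and $h=\lfloor n/(2p)\rfloor$, using disjoint blocks in the first half of the design. Set the other coordinates to zero. This model satisfies (1) and the linearity condition, with $\eta$ formed by the first $k$ coordinate vectors.

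For the alternatives, give coordinate $k+1$ a sum of $J\asymp n^{2/(4r+1)}$ bumps in the second half of the design. Use independent random signs, $h=\lfloor n/(2J)\rfloor$, and $\theta=\theta_n\to0$. Each bump has squared norm $v\asymp\theta_n^2J^{-1/2}$ over the design. Thus $\rho_k=Jv/n\asymp\theta_n^2n^{-4r/(4r+1)}$, which exceeds $a_n$ if $\theta_n\to0$ slowly enough.

The likelihood ratio of the mixture has null second moment $(\cosh v)^J\le\exp(Jv^2/2)\to1$. Hence the total variation distance between the mixture and the null model tends to zero. ∎

### 5.1. Choosing the amount of smoothing

The best $q$ depends on $r$, which is unknown. Following Spokoiny (1996) and Horowitz and Spokoiny (2001), we scan a family of smoothers.

**Theorem 4.** *Assume $\Sigma_i\ge cI_p$, $\mathrm E\|\epsilon_i\|^2\log(2+\|\epsilon_i\|)\le C$, and $\max_i\|m_i\|\le C$. Let $\mathcal W$ contain at most $C\log n$ smoothers, each with $q\ge\log^2n$ and $\kappa\le n^{-\gamma}$ for a fixed $\gamma>0$. Take $L=\log n$, and reject if*

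$$\Lambda_k^*>sq+3(sq\log\log n)^{1/2}\quad\text{for some }W\in\mathcal W.$$

*If $\mathrm{rank}(M)\le k$, the rejection probability tends to zero. If $\max_{W\in\mathcal W}\Delta_k/(q\log\log n)^{1/2}\to\infty$, it tends to one.*

Apply this to the balanced piecewise polynomial smoothers with $J$ a power of two and $\log^2n\le q\le n^{1-2\gamma}$. By (11), one test then detects

$$\rho_k\gg\big(\sqrt{\log\log n}/n\big)^{4r/(4r+1)}$$

for every $r\le r_0$ with $2/(4r+1)<1-2\gamma$. This is the adaptive rate that Spokoiny (1996) showed to be optimal for detecting a signal in Gaussian white noise.

## 6. Discussion

The degrees of freedom $(p-k)(q-k)$ remain correct under heteroskedasticity and growing $q$ once the statistic is modified as in (5). Under the conditions above, $q$ can therefore be chosen for power rather than for validity.

The extension has costs. The statistic depends on a random pilot sample, its truncation and ridge depend on the scale of $X$, and it requires a nonconvex minimization over subspaces. Theorem 1 concerns the rank of $M$, whereas Bura's theorem is stated for the rank of $WM$, which may be smaller. The power results assume a bounded curve.

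All results are asymptotic, and no claim is made about the best choice of $L$ in finite samples. Growing $p$, and $q$ proportional to $n$, are not covered.

## Appendix

We work with $\bar X$ replaced by $\mu$. If $\mathrm{rank}(M)\le k$, then $-L^{1/2}G\le\Lambda_k^\circ\le T^\circ(V_0)=O_P(q)$. Lemma 1 then gives $\Lambda_k^*-\Lambda_k^\circ=o_P(\sqrt q)$, which suffices for Theorems 1 and 2. For Theorems 3 and 4 we restore $\bar X$ at the end of the proof. We write $\Lambda$ for $\Lambda_k^\circ$ and omit the other circles.

Put

$$A=(1-L^{-1})WM,\qquad\Xi=\sum_i(b_i-L^{-1})w_im_i^T,\qquad N=\sum_{i\in\mathcal I}w_i\epsilon_i^T-\Xi.$$

Then $B=\sum_{\mathcal I}w_iZ_i^T=A+N$ and $\mathrm E\|N\|^2\le Cq$. Also,

$$T(V)=sq+\mathrm{vec}(B)^TK_V\mathrm{vec}(B)-\sum_{i\in\mathcal I}z_i^TK_Vz_i. \tag{12}$$

For Theorems 1 and 2 it suffices to consider subsequences along which $q$ is constant or $q\to\infty$. In the second case, $(\chi^2_{s(q-k)}-sq)/\sqrt{2sq}$ converges in law to $N(0,1)$. The limit laws are continuous, so convergence of the distribution functions is uniform.

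**Proof of Theorem 1.** We first establish the expansion (14) below. For $k=0$ it is trivial with $\Pi=0$, so let $k\ge1$.

Complete $V_0$ to an orthogonal matrix $(V_1,V_0)$. The matrix $A_1=AV_1$ has smallest singular value $\sigma=\sigma_k(A)$. By (3) and (10), $L^C\sqrt q/\sigma\to0$ for every $C$.

*Step 1: localization.* Let $\hat V$ be a minimizer with orthonormal columns. By (4), (12) and Lemma 3,

$$L^{-3}\|B\hat V\|^2\le T(V_0)+L^{1/2}G=O_P(L^{1/2}q).$$

Hence $\sigma\|V_1^T\hat V\|\le\|A\hat V\|=O_P(L^2\sqrt q)$. With probability tending to one, $\hat V$ therefore spans the same space as $V(D)=V_0+V_1D$, for a $k\times s$ matrix $D$ in the ball

$$\|D\|\le L^3\sqrt q/\sigma.$$

The bounds in the next step are uniform on this ball.

*Step 2: expansion.* Let $H(D)=\{\mathbf V(D)^T\hat\Gamma\mathbf V(D)\}^{-1}$, so that $H(0)=H$. By (4), $H(D)$ and its first two derivatives have operator norm at most $L^C$. Put $a=\mathrm{vec}(A_1D)$, $\nu(D)=\mathrm{vec}\{NV(D)\}$, and $g_i(D)=\mathbf V(D)^Tz_i$. Then $\nu_0=\nu(0)=\sum_{\mathcal I}u_i$, and

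$$T\{V(D)\}-sq=a^TH(D)a+2a^TH(D)\nu(D)+F(D),$$

$$F(D)=\nu(D)^TH(D)\nu(D)-\sum_{i\in\mathcal I}g_i(D)^TH(D)g_i(D).$$

The second derivatives of $F$ are at most $L^C(\|N\|^2+G)=O_P(L^Cq)$.

For the first derivative at zero, fix a direction $D_0$ of unit norm and let $H'$ be the corresponding derivative of $H(D)$. Put

$$e_j=(D_0^TV_1^T\epsilon_j)\otimes w_j,\qquad f_j=(D_0^TV_1^Tm_j)\otimes w_j,\qquad t=\sum_j(b_j-L^{-1})f_j.$$

The directional derivative of $F$ equals

$$\sum_{i\ne j\in\mathcal I}u_i^TH'u_j+2\sum_{i\ne j\in\mathcal I}u_i^THe_j-2\sum_{i\in\mathcal I}u_i^TH(t+f_i).$$

Given $\mathcal P$, the first two sums have second moments at most $L^Cq$, by (6). The third has second moment at most $CL(\|t\|^2+\sum_i\|f_i\|^2)$, which is $O_P(Lq)$ by (C3). Thus

$$|F(D)-F(0)|\le O_P(L^C)\,(\sqrt q\|D\|+q\|D\|^2).$$

Let $x=H^{1/2}a$. Then $\|a\|\le L^{3/2}\|x\|$ and $\|D\|\le L^{3/2}\|x\|/\sigma$. We also have

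$$|a^T\{H(D)-H\}a|\le L^C\|D\|\|x\|^2,\qquad|a^T\{H(D)\nu(D)-H\nu_0\}|\le L^C\|x\|\|D\|\|N\|.$$

Combining these bounds gives

$$T\{V(D)\}=T(V_0)+\|x\|^2+2x^TH^{1/2}\nu_0+o_P(1)(1+\|x\|^2). \tag{13}$$

*Step 3: minimization.* As $D$ ranges over all $k\times s$ matrices, $x$ ranges over a $\mathcal P$-measurable space of dimension $ks$. Let $\Pi$ be the orthogonal projection onto it. The point $x=-\Pi H^{1/2}\nu_0$ corresponds to $\|D\|=O_P(L^{7/4}\sqrt q/\sigma)$, which lies in the ball with probability tending to one. So (13) yields

$$\Lambda=T(V_0)-\{1+o_P(1)\}\|\Pi H^{1/2}\nu_0\|^2+o_P(1). \tag{14}$$

Suppose $q\to\infty$. By Lemma 2,

$$\mathrm E(\|\Pi H^{1/2}\nu_0\|^2\mid\mathcal P)\le C\|H\|_{op}=o_P(\sqrt q),$$

and Lemma 3 completes the proof.

Suppose $q$ is constant. Pass to a subsequence along which $\Omega\to\Omega_\infty$ and the column space of $A_1$ converges. In probability, $H\to\Omega_\infty^{-1}$ and $\Pi$ converges to a nonrandom projection of rank $ks$. Since $\max_i\ell_i\to0$, (C1) implies the Lindeberg condition for the $u_i$. Hence $\nu_0\to N(0,\Omega_\infty)$ in law, and $\sum_{\mathcal I}u_iu_i^T\to\Omega_\infty$ in probability.

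It follows that $T(V_0)=\|H^{1/2}\nu_0\|^2+o_P(1)$. By (14), $\Lambda=\|(I-\Pi)H^{1/2}\nu_0\|^2+o_P(1)$, which converges in law to $\chi^2_{s(q-k)}$. ∎

**Proof of Theorem 2.** Take $V_0$ from Lemma 4. If $q\to\infty$, the result follows from $\Lambda\le T(V_0)$ and Lemma 3. The case $k=0$ is contained in Theorem 1. So let $q$ be constant and $k\ge1$.

Take $\eta$ with orthonormal columns and put $R=(\eta,V_0)$. The matrix $R^T\Sigma_iR$ is block diagonal with eigenvalues in $[c,C]$. Hence $R$ and $R^{-1}$ are bounded.

By (C3) and (8), $\bar\Gamma$ is bounded and eventually at least $(c/2)I$. By (7), $\hat\Gamma-\bar\Gamma=o_P(1)$. Consider the off-diagonal block of $(R\otimes I)^T\bar\Gamma(R\otimes I)$. The ridge contributes $o(1)$ to it, and so do the regular indices, by (8) and Lemma 4. The irregular indices contribute a bounded positive semidefinite matrix whose $V_0$ block tends to zero, so their off-diagonal block also tends to zero. Along a subsequence, therefore,

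$$(R\otimes I)^T\hat\Gamma(R\otimes I)\to\mathrm{diag}(\Gamma_1,\Omega_\infty) \tag{15}$$

in probability, where both blocks are positive definite and $\Omega_\infty=\lim\Omega$.

Next,

$$\sum_{\mathcal I}z_iz_i^T\ge\sum_{\mathcal I}\psi(Z_i)\otimes w_iw_i^T=\hat\Gamma+o_P(1),$$

because the middle sum has mean $\bar\Gamma-L^{-1/2}I$ and total variance at most $L^4\kappa q$. Also $\mathrm{tr}(K_V\hat\Gamma)=sq$ and $\sup_V\|K_V\|_{op}=O_P(1)$. So the last sum in (12) is at least $sq-o_P(1)$, uniformly in $V$.

By generalized least squares,

$$\mathrm{vec}(B)^TK_V\mathrm{vec}(B)=\min_{B':\,B'V=0}\mathrm{vec}(B-B')^T\hat\Gamma^{-1}\mathrm{vec}(B-B').$$

Put $B_1=B\eta$ and $B_0=BV_0$. For any $k\times s$ matrix $\Theta$, the matrix $B'=(B_1,B_1\Theta)R^{-1}$ annihilates $V=V_0-\eta\Theta$. With (15), this gives

$$\Lambda\le\{1+o_P(1)\}\varphi(B_1,B_0)+o_P(1),\qquad\varphi(B_1,B_0)=\min_\Theta\|\Omega_\infty^{-1/2}\mathrm{vec}(B_0-B_1\Theta)\|^2.$$

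We finish by a conditioning argument of the kind used by Guggenberger et al. (2012). We have $N=\sum_{i=1}^nw_i\epsilon_i^T+o_P(1)$. Along a further subsequence, $(N\eta,B_0)$ converges in law to a Gaussian pair $(N_1,N_0)$ with nonsingular covariance. By Lemma 4 the two components are independent, and $\mathrm{vec}(N_0)\sim N(0,\Omega_\infty)$.

Let $O_n$ contain the right singular vectors of $A\eta$, and put $S_n=O_n\,\mathrm{diag}[1/\max\{1,\sigma_j(A\eta)\}]$. Pass to a subsequence along which the singular vectors converge and the singular values converge in $[0,\infty]$. Then $(B_1S_n,B_0)$ converges in law to $(B_\infty,N_0)$, where $B_\infty$ is a function of $N_1$.

The columns of $B_\infty$ that belong to diverging singular values are nonrandom and orthonormal. Its other columns have a joint density. Thus $B_\infty$ has rank $k$ almost surely.

The function $\varphi$ depends on its first argument only through the column space, and it is continuous where that argument has rank $k$. Hence $\varphi(B_1,B_0)\to\varphi(B_\infty,N_0)$ in law. Given $N_1$, the limit is the squared distance of a standard normal vector in $\mathbb R^{sq}$ from a fixed subspace of dimension $ks$. It is therefore $\chi^2_{s(q-k)}$. ∎

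**Proof of Theorem 3.** For large $n$ every index is regular, and $(c/2)I\le\bar\Gamma\le CI$. Put $\lambda=\max(2,\|\hat\Gamma\|_{op},\|\hat\Gamma^{-1}\|_{op})$. If $q\le\kappa^{-1/2}$, then (7) gives $\lambda=O_P(1)$. If $q>\kappa^{-1/2}$, we use $\lambda\le L^3$ and (3). In either case, $\lambda^C=O_P(q^{1/4})$ for every $C$.

*Step 1: uniformity in $V$.* By choosing a minor of largest absolute value, every $s$-dimensional subspace has a basis matrix whose rows, up to order, are those of $I_s$ and of some $D\in[-1,1]^{k\times s}$. For a smooth function $h$ on this cube, applying the fundamental theorem of calculus in each coordinate gives

$$\sup h^2\le C\sum_{\iota\in\{0,1\}^{ks}}\int(\partial^\iota h)^2. \tag{16}$$

Each $\partial^\iota K_V$ is a finite sum of products of $\mathbf V$, $\mathbf V^T$, their derivatives, $\hat\Gamma$ and $(\mathbf V^T\hat\Gamma\mathbf V)^{-1}$. This gives the first bound below. Replacing $\hat\Gamma$ by $\bar\Gamma$ one factor at a time gives the second. Both are uniform in $D$:

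$$\|\partial^\iota K_V\|_{op}\le\lambda^C,\qquad\|\partial^\iota K_V\|\le C\sqrt q+L^C\|\hat\Gamma-\bar\Gamma\|=O_P(\sqrt q).$$

Now put $f_i=m_i\otimes w_i$, $e_i=\epsilon_i\otimes w_i$ and $e=\sum_{\mathcal I}e_i$. Let $y$ be a $\mathcal P$-measurable unit vector. Consider the three linear functionals of $K$

$$h_1(K)=\sum_{i\ne j\in\mathcal I}e_i^TKe_j,\qquad h_2(K)=\sum_{i\in\mathcal I}f_i^TKe_i,\qquad h_3(K)=y^TKe.$$

For $\mathcal P$-measurable $K$, their conditional second moments are at most $C\|K\|^2$, $C\kappa q\|K\|_{op}^2$ and $C\|K\|_{op}^2$, respectively. By (16),

$$\sup_V|h_1(K_V)|=O_P(\sqrt q),\quad\sup_V|h_2(K_V)|=o_P(\sqrt q),\quad\sup_V|h_3(K_V)|=O_P(q^{1/4}). \tag{17}$$

*Step 2: the signal.* From now on $V$ has orthonormal columns. With $f=\sum_{\mathcal I}f_i=\mathrm{vec}(A-\Xi)$,

$$T(V)-sq=f^TK_Vf+2f^TK_Ve-\sum_{i\in\mathcal I}f_i^TK_Vf_i-2h_2(K_V)+h_1(K_V). \tag{18}$$

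Put $\Psi=\sum_i\ell_im_im_i^T$ and $\beta(V)=\mathrm{tr}(V^T\Psi V)$. The sum in the third term of (18) is at most $L^{1/2}\beta(V)$. With $\Psi^+$ the Moore–Penrose inverse, we have $\Xi=\Xi(\Psi^+)^{1/2}\Psi^{1/2}$ and $\mathrm E\|\Xi(\Psi^+)^{1/2}\|^2\le p$. Hence $\|\Xi V\|^2\le O_P(1)\beta(V)$, uniformly in $V$.

For the second term, note that $f^TK_V=\mathrm{vec}\{(A-\Xi)VV^T\}^TK_V$. As $V$ varies, the vector on the right stays in a $\mathcal P$-measurable space of dimension at most $p^2$. Applying (17) to an orthonormal basis of that space gives

$$|f^TK_Ve|\le O_P(q^{1/4})(\|AV\|+\|\Xi V\|).$$

For the first term, let $\tau$ be one plus the trace of the compression of $\hat\Gamma$ to the nonrandom space $\{\mathrm{vec}(A\Theta):\Theta\in\mathbb R^{p\times p}\}$. Then $\mathrm E\tau\le C$. With $v=\mathrm{vec}(AVV^T)$, the Cauchy–Schwarz inequality gives

$$\|AV\|^4\le\{\mathrm{vec}(A)^TK_V\mathrm{vec}(A)\}\,v^T\hat\Gamma v,\qquad\text{while}\qquad v^T\hat\Gamma v\le\tau\|AV\|^2.$$

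Therefore $f^TK_Vf\ge\|AV\|^2/(2\tau)-L^{1/2}\|\Xi V\|^2$.

Insert these bounds in (18) and absorb the cross term by the arithmetic–geometric mean inequality. Uniformly in $V$,

$$T(V)-sq\ge\|AV\|^2/(4\tau)-O_P(L^{1/2})\beta(V)-O_P(\sqrt q).$$

We have $\|AV\|^2\ge\|WMV\|^2/4$ and $L^{1/2}=o(\kappa^{-1/2})$. The minimum of $\|WMV\|^2-\kappa^{-1/2}\beta(V)$ over $V$ is $\Delta_k$. Hence, with probability tending to one,

$$\Lambda\ge sq+\Delta_k/(16\tau)-O_P(\sqrt q).$$

Lemma 1 gives the same bound for $\Lambda_k^*$, with $32$ in place of $16$. Since $\tau=O_P(1)$, the first claim follows. The second holds because the critical value is at most $sq+C\sqrt q$. ∎

**Proof of Theorem 4.** Conditions (C1)–(C3) and (3) hold, so the statement on power follows from Theorem 3. Suppose now that $MV_0=0$.

For large $n$ all indices are regular, so $\|E_2\|\le\|\hat\Gamma-\bar\Gamma\|$ in (9). By (7), this exceeds $\sqrt q/L$ with probability at most $L^7n^{-\gamma}$. With probability tending to one, therefore,

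$$\|\Omega^{1/2}H\Omega^{1/2}\|\le\{1+o(1)\}\sqrt{sq}\quad\text{for all }W\in\mathcal W,$$

where the $o(1)$ term is nonrandom. Condition on such a pilot sample and fix $W$. Put $Q=T(V_0)-sq$ and $y=(sq\log\log n)^{1/2}$.

Let $t=n^{\gamma/20}$, and let $U_i'$ be $U_i1(\|U_i\|\le t)$ minus its mean. Then $\mathrm{Cov}(U_i')\le\mathrm{Cov}(U_i)$ and $\mathrm{Cov}(U_i-U_i')\le(C/\log n)I$. Let $Q'$ be $Q$ computed from the $U_i'$. By (6),

$$P(|Q-Q'|>y/100\mid\mathcal P)\le C/(\log n\,\log\log n).$$

Let $Q''$ be the same form in centered Gaussian vectors with covariances $\mathrm{Cov}(U_i')$. Repeat the replacement argument of Lemma 3 with $H$ in place of $\Omega^{-1}$. Now $\sum_j\|a_{ij}\|^2\le sL$, so $\mathrm E\|\zeta_i\|^3\le Ct^3L^{3/2}$. Also $\mathrm E\|U_i'\|^3\le Ct$ and $\sum_i(\ell_i/q)^{3/2}\le\kappa^{1/4}$. Taking $f$ to be a smoothed indicator gives

$$P(Q'>2.9y\mid\mathcal P)\le P(Q''>2.85y\mid\mathcal P)+Ct^4L^{3/2}\kappa^{1/4}.$$

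The last term is at most $CL^{3/2}n^{-\gamma/20}$.

Write $Q''=\xi^T\Phi\xi$ with $\xi$ standard normal. The matrix $\Phi$ is obtained by deleting the diagonal blocks of a positive semidefinite matrix, whose norms are at most those of $\Omega^{1/2}H\Omega^{1/2}$. So $\|\Phi\|\le\{1+o(1)\}\sqrt{sq}$ and $\|\Phi\|_{op}\le CL^{1/2}$. For a symmetric matrix $\Phi$ with zero diagonal,

$$P(\xi^T\Phi\xi>2\|\Phi\|\sqrt x+2\|\Phi\|_{op}\,x)\le e^{-x},\qquad x>0$$

(Boucheron, Lugosi and Massart (2013), Example 2.12). Take $x=2\log\log n$. Since $2\sqrt2<2.85$ and $q\ge\log^2n$, we obtain $P(Q''>2.85y\mid\mathcal P)\le(\log n)^{-2}$ for large $n$.

Thus $P(Q>2.91y\mid\mathcal P)=o(1/\log n)$, uniformly in $W$. By the union bound, with probability tending to one, $\Lambda\le T(V_0)\le sq+2.91y$ for all $W\in\mathcal W$.

Finally, $\max_WG/q=O_P(\log n)$, and $q\le n^{1-\gamma}$ by (2). Lemma 1 shows that restoring $\bar X$ raises the bound by $\sqrt q\,O_P(L^4n^{-\gamma/2})=o_P(y)$, uniformly in $W$. ∎
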